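# Multivariate Local Polynomial Kernel Estimators: Sign of the Leading Bias and Feasible Optimal Bandwidths

Claude

*Autonomous unpublished manuscript*

Gu, Li and Yang (2015) give the leading bias of every component of a multivariate local polynomial estimator of order $p$. Turning it into a bandwidth requires known smoothness, and without that knowledge a logarithmic loss is in general unavoidable. We determine when it is enough to know that the leading bias does not change sign near the evaluation point. We take a Gaussian kernel, an interior point, a bounded regression function, sub-Gaussian errors and a known design density. For a bandwidth matrix of fixed shape, a data-driven scale attains the mean squared error of the best infeasible scale, within a constant factor, for every derivative in every dimension $d$. For the regression function itself this is possible if and only if $d\le 2(p+1)$ for odd $p$, or $d\le2(p+2)$ for even $p$. Honest confidence intervals as short as the infeasible error exist if and only if $d$ is below the order of the bias. If all terms of the leading bias share one sign, both goals are attained in every dimension, relative to the best diagonal bandwidth matrix. An analogous result holds for nondiagonal matrices. The risk bounds extend to an unknown design density under a limit on the roughness of the regression function.

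**Keywords** Bandwidth selection; Leading bias; Local polynomial method; Oracle inequality.

**JEL Classification** C14.

## 1. INTRODUCTION

A leading bias formula serves two purposes: choosing the bandwidth, and carrying out inference at that bandwidth. For local polynomial regression such formulas are due to Ruppert and Wand (1994), Fan and Gijbels (1996) and Masry (1996). Gu, Li and Yang (2015), henceforth GLY, completed the list by covering every component $D^km(x)$, $|k|\le p$. They also noted that a plug-in rule based on their formulas needs $p+2$ continuous derivatives as prior knowledge, and they left nondiagonal bandwidth matrices open.

The first difficulty is not peculiar to plug-in rules. When smoothness is unknown, every estimator of $D^km(x)$ loses a logarithmic factor (Lepski, 1990; Brown and Low, 1996). Confidence intervals that are honest, meaning valid uniformly over the model, cannot adapt at all (Low, 1997).

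In this article we start from a feature of GLY's formulas. With a Gaussian kernel, and after the design is reweighted to be uniform, the leading bias of each component is an elliptic operator applied to that same component. Its order is $h^{2q}$, where $q=\lfloor(p-|k|)/2\rfloor+1$. We replace knowledge of smoothness by the condition that this expression does not change sign near $x$. Neither its sign nor its size need be known, and it may be a singular measure. For bandwidths of a fixed shape, the condition holds in large samples whenever GLY's smoothness assumption holds and the expression is nonzero at $x$.

Our benchmark, the oracle, is the bandwidth that is best for the true regression function, among those of size at most $1/\log n$ and volume at least $1/n$. For an interior point and a known design density, under Assumption 1 below, we obtain a complete classification.

| Bandwidth matrices | Sign condition | Oracle mean squared error (MSE), within a constant | Honest interval of oracle length |
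|---|---|---|---|
| Fixed shape | The leading bias has one sign | If and only if $k\ne0$ or $d\le4q$ | If and only if $d<2q$ |
| Diagonal | All its terms have one sign | Always | Always |
| Unrestricted | It has one sign for all matrices | Always | Always |

Thus derivatives are easier than the regression function. The optimal scalar bandwidth of a local linear slope is feasible in every dimension, whereas that of the intercept is feasible only up to dimension four. Theorem 4 treats an unknown design density, under restrictions on the roughness of $m$.

The closest earlier work concerns monotonicity and convexity. Dümbgen (2003) built confidence bands from kernels whose bias has a known sign. Cai, Low and Xia (2013) and Cai and Low (2015) obtained intervals and estimators, optimal at each function, for a univariate convex function. Our use of an estimable proxy for the bias comes from them. Deng, Han and Sen (2020) treat the derivative of such a function. In several dimensions, Kwon and Kwon (2020) study monotonicity. Datta, Mukherjee and Sen (2024) give bands for monotone or convex functions, with diagonal bandwidths and logarithmic factors. Selection from general kernel families without shape restrictions also costs a logarithm (Goldenshluger and Lepski, 2008). Cai and Low (2005) characterize the cost of adaptation between convex classes through an abstract modulus of continuity. We know of no earlier result that gives the dimension thresholds above, or a logarithm-free oracle inequality for multivariate derivatives.

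## 2. THE LOCAL LINEAR ESTIMATOR: AN ILLUSTRATIVE EXAMPLE

This section is informal. We take $x=0$, a uniform design and the Gaussian kernel $\phi_h$ with a scalar bandwidth.

### 2.1. When the Target Is the Regression Function

The standard deviation is of order $\sigma(h)=(nh^d)^{-1/2}$, and GLY's Eq. (4.6) gives the leading bias $h^2\Delta m(0)/2$. Its smoothed version,

$$T(h)=\frac{h^2}{2}\int\phi_h\,\Delta m=\frac{h^2}{2}\int m\,\Delta\phi_h ,$$

is defined for any bounded $m$ and can be estimated with an error of order $\sigma(h)$. By the heat equation, the exact bias is $2\int_0^hT(t)\,dt/t$. One would therefore like to stop just below the smallest $h$ at which $T(h)$ is significant. The danger is a false alarm at a very small $h$. Guarding against it by a high threshold produces the usual logarithm.

Now let $\Delta m\ge0$. Then $\int e^{-|y|^2/2h^2}\Delta m$ increases with $h$, so

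$$\frac{T(\lambda h)}{\sigma(\lambda h)}\ \ge\ \lambda^{2-d/2}\,\frac{T(h)}{\sigma(h)},\qquad\lambda\ge1 .$$

For $d\le4$, a true alarm is repeated at every larger bandwidth, which a false alarm is unlikely to be. For $d\ge5$, the subharmonic function $-|y|^{2-d}$ is square integrable at infinity. A rounded and rescaled copy of it moves $m(0)$ while leaving little trace at larger bandwidths.

### 2.2. When the Target Is a Derivative

For $\partial_1m(0)$, GLY's Eq. (4.7) gives the leading bias $h^2\Delta\partial_1m(0)/2$. Suppose $\Delta\partial_1m\ge0$, and stretch the window by a factor $\lambda$ along the first axis only, keeping its height. The integral of $\Delta\partial_1m$ against the window cannot fall. After integration by parts, however, the weights on the data are $\lambda$ times smaller and cover $\lambda$ times more volume. The noise therefore falls by a factor $\lambda^{1/2}$, and an alarm can be checked in any dimension.

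In both cases one looks for large windows that the bias operator maps to functions of small $L^2$ norm. This is a capacity condition, similar in spirit to Brown's (1971) criterion for admissibility.

## 3. THE MULTIVARIATE LOCAL POLYNOMIAL ESTIMATOR

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $Y_i=m(X_i)+u_i$. We take the evaluation point to be the origin, use only observations in $U=[-1,1]^d$, and set $m=0$ outside $U$. Derivatives of $m$, and inequalities between them, are understood in the sense of distributions.

**Notation 1.**

(i). Fix an order $p\ge0$ and a multi-index $k$ with $|k|\le p$. Put $\theta=D^km(0)$, $q=\lfloor(p-|k|)/2\rfloor+1$ and $\kappa=|k|+d/2$. Then $2q+|k|$ equals $p+1$ if $p-|k|$ is odd, and $p+2$ if it is even.

(ii). For a symmetric positive definite $H$, let $\phi_H$ be the $N(0,H^2)$ density. With $e_l$ the coordinate vectors, put

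$$L_H=\tfrac12\operatorname{tr}(H^2\nabla^2),\qquad a(H)=\prod_{l=1}^d|H^{-1}e_l|^{k_l},\qquad\sigma(H)=\frac{a(H)}{\sqrt{n\det H}} .$$

Note that $\sigma(sH)=s^{-\kappa}\sigma(H)$.

(iii). Define

$$W_H=(-1)^{|k|}\sum_{j=0}^{q-1}\frac{(-1)^j}{j!}D^kL_H^j\phi_H,\qquad V_H=(-1)^{|k|}D^kL_H^q\phi_H,$$

$$B(H)=\int W_Hm-\theta,\qquad T(H)=\int V_Hm,\qquad R(H)=|B(H)|+\sigma(H).$$

The $W_H$ are derivatives of Gaussian-based higher-order kernels (Wand and Schucany, 1990).

(iv). Let $\mathcal H_n=\{H:\|H\|\le1/\log n,\ n\det H\ge1\}$. Its subset $\mathcal K_1$ consists of the multiples of a fixed $H_0$ with $\|H_0\|=1$. Its subset $\mathcal K_2$ consists of the diagonal matrices, and $\mathcal K_3=\mathcal H_n$. The oracle risks are $R_\iota^*(m)=\inf_{H\in\mathcal K_\iota}R(H)$ for $\iota=1,2,3$.

**Assumption 1.**

(a). *For a known constant $M\ge1$, we have $|m|\le M$, and on $U$ the regressor has a density $f$ with $1/M\le f\le M$. Also, $\mathbb E(e^{tu_i}\mid X_i)\le e^{M^2t^2/2}$ for all $t$.*

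(b). *$D^km$ is a continuous function on $\mathcal B_n=\{y:|y|<(\log n)^{-1/4}\}$.*

(c). *For some unknown $\varsigma\in\{-1,1\}$, one of the following holds on $\mathcal B_n$:*

- *(S1) $\varsigma L_{H_0}^qD^km\ge0$.*
- *(S2) $\varsigma D^{k+2\mathbf j}m\ge0$ for every multi-index $\mathbf j$ with $|\mathbf j|=q$.*
- *(S3) $\varsigma(v\cdot\nabla)^{2q}D^km\ge0$ for every $v\in\mathbb R^d$.*

Let $\mathcal F_\iota$ be the class of functions $m$ that satisfy Assumption 1 with (S$\iota$). All results are for $n\ge n_0$. The constants $n_0$, $c$ and $C$ never depend on $m$ or $n$. They may depend on $d,p,M,H_0$ and the tuning constants introduced below.

Until Theorem 4, $f$ is known. Put

$$\Xi(\psi)=\frac1n\sum_{i:X_i\in U}\frac{\psi(X_i)Y_i}{f(X_i)},\qquad\hat\theta_H=\Xi(W_H). \tag{3.1}$$

By part 1 of the next lemma, $\hat\theta_H$ is the local polynomial estimator with weights $\phi_H(X_i)/f(X_i)$, with its sample moment matrix replaced by the Gaussian moment matrix. Its bias is exactly $B(H)$.

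**Lemma 1.** *Under Assumption 1(a)–(b), the following hold.*

1. *$\int W_Hm=D^kP(0)$, where $P$ minimizes $\int(m-P)^2\phi_H$ over polynomials of degree at most $p$.*
2. *The bias satisfies*
$$B(H)=\frac{2(-1)^{q-1}}{(q-1)!}\int_0^1T(sH)\,\frac{ds}s. \tag{3.2}$$
3. *If also $\operatorname{var}(u_i\mid X_i)\ge1/M$, then $cR(H)^2\le\mathbb E(\hat\theta_H-\theta)^2\le CR(H)^2$ on $\mathcal H_n$.*

*Proof.* 1. By a linear change of variables, it suffices to treat $H=I$ for all derivatives of order $|k|$. The coefficient of the Hermite polynomial $He_{\mathbf j}$ in $P$ is $\langle D^{\mathbf j}m,\phi_I\rangle/\mathbf j!$. We have $He_{2\mathbf j}(0)/(2\mathbf j)!=(-1/2)^{|\mathbf j|}/\mathbf j!$, and the other Hermite polynomials vanish at zero. Hence $D^kP(0)=\sum_{j<q}\langle(-\Delta/2)^jD^km,\phi_I\rangle/j!$.

2. The heat equation gives $s\partial_s\phi_{sH}=2L_{sH}\phi_{sH}$. On differentiating $W_{sH}$ the sum telescopes, leaving $s\partial_sW_{sH}=2(-1)^{q-1}V_{sH}/(q-1)!$. Continuity of $D^km$ at zero gives $B(sH)\to0$ as $s\to0$.

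3. The variance is of exact order $n^{-1}\int_UW_H^2$. In the coordinates $H^{-1}y$, the operator $D^k/a(H)$ is a product of derivatives along unit vectors. By compactness of the set of such vectors, the variance is of exact order $\sigma(H)^2$. ∎

For smooth $m$, Eq. (3.2) gives the leading bias $(-1)^{q-1}L_H^qD^km(0)/q!$. On the scale of $D^km$, this is GLY's Eq. (3.36) when $p-|k|$ is odd. When $p-|k|$ is even it is their Eq. (3.37) without the terms in $f_l/f$, which the weights $1/f$ remove. So (S1) says that the leading bias has one sign, and (S2) says that all its terms do when $H$ is diagonal. Condition (S3) says that it has one sign for all $H$.

We first select the scale when the shape $H_0$ is fixed. Put $h_j=2^{-j}/\log n$, $H_j=h_jH_0$ and $\sigma_j=\sigma(H_j)$. Let $J$ be the largest $j$ with $H_j\in\mathcal H_n$. For $\lambda\ge1$, define

$$\Sigma_\lambda=\begin{cases}\lambda^2H_0^2,&k=0,\\ H_0^2+(\lambda^2-1)\,e_le_l^\top/|H_0^{-1}e_l|^2,&k\ne0,\end{cases}$$

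where $l$ is any index with $k_l\ge1$. Let $G_\lambda(y)=\exp(-y^\top\Sigma_\lambda^{-1}y/2)$ and $\mathcal L=(-1)^{|k|}D^kL_{H_0}^q$. Put

$$g_i=\frac1{i+1}\sum_{b=0}^iG_{2^b},\qquad V_{j,i}(y)=\frac{h_j^{-|k|-d}}{(2\pi)^{d/2}\det H_0}\,(\mathcal Lg_i)(y/h_j),$$

so that $V_{j,0}=V_{H_j}$.

Fix $\epsilon\in(0,1]$ and put $\gamma=\epsilon/(4q)$. Call a level $j<J$ *active* if

$$|\Xi(V_{j,i})|>z\sigma_j\quad\text{for all integers }0\le i\le\min(j,\gamma\log_2n). \tag{3.3}$$

Let $\hat\jmath$ be one plus the largest active level, or zero if no level is active.

**Theorem 1.** *Under Assumption 1 with (S1), suppose that $k\ne0$ or $d\le4q$. For a sufficiently large constant $z$, the bandwidth $\hat H=H_{\hat\jmath}$ satisfies*

$$\mathbb E(\hat\theta_{\hat H}-\theta)^2\le C\,R_1^*(m)^2\quad\text{for every }m\in\mathcal F_1 .$$

The next result shows that the dimension restriction cannot be removed. It also shows that inference is harder than bandwidth selection.

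**Theorem 2.** *Let $f$ satisfy Assumption 1(a), and let the errors be $N(0,1)$ and independent of the regressors.*

1. *If $k=0$ and $d>4q$, every estimator $\hat\theta$ satisfies*
$$\sup_{m\in\mathcal F_1}\frac{\mathbb E(\hat\theta-\theta)^2}{R_1^*(m)^2}\ge c\,\frac{\log n}{(\log\log n)^{d/2}} .$$
2. *If $d\ge2q$ and $\alpha<1/2$, every interval with coverage at least $1-\alpha$ over $\mathcal F_1$ has expected length at least $c(1-2\alpha)$ at $m=0$. This holds for every $k$.*

Now let the shape vary. Measure the distance between bandwidth matrices by

$$\rho(H,H')=\inf\{t:e^{-t}H^2\preceq H'^2\preceq e^tH^2\}.$$

Let $\mathcal N$ be a maximal subset of $\mathcal K_\iota$ whose points are at least distance one apart. Compute $\Xi_1$ and $\Xi_2$ as in (3.1) from the two halves of the sample. Fix $A\ge8(d^2+d+1)(\kappa+3/2)$, and put

$$\hat r_H=|\Xi_1(V_H)|+\sigma(H),\qquad\tau=\Big(\sum_{H\in\mathcal N}\hat r_H^{-A}\Big)^{-1/A},\qquad s_H=\frac\tau{\hat r_H},$$

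$$\tilde\theta=\sum_{H\in\mathcal N}s_H^A\,\Xi_2(W_{s_HH}),\qquad\hat H=\arg\min_{H\in\mathcal N}|\hat\theta_H-\tilde\theta| . \tag{3.4}$$

The weights $s_H^A$ sum to one. Each window is shrunk until its estimated bias is of order $\tau$, and averaging pays for the added variance. A large number of competing shapes therefore does no harm.

**Theorem 3.** *Under Assumption 1, let $\iota=2$ or $\iota=3$, or let $\iota=1$ and $d<2q$. For every $m\in\mathcal F_\iota$, the following hold.*

1. *$\mathbb E(\tilde\theta-\theta)^2+\mathbb E(\hat\theta_{\hat H}-\theta)^2\le C\,R_\iota^*(m)^2$.*
2. *For a sufficiently large constant $C_0$ and every $\alpha\in(0,1)$, the interval $\tilde\theta\pm C_0\tau/\sqrt\alpha$ covers $\theta$ with probability at least $1-\alpha$. Its expected length is at most $CR_\iota^*(m)/\sqrt\alpha$.*

The last step of (3.4) applies to any family of estimators. Let $\hat b_H$ be GLY's unweighted estimator of $\theta$, and let $\check H$ minimize $|\hat b_H-\tilde\theta|$ over $\mathcal N$. Then $|\hat b_{\check H}-\theta|\le2|\tilde\theta-\theta|+\min_{H\in\mathcal N}|\hat b_H-\theta|$.

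Finally, suppose that $f$ is unknown. We equalize the design by a fine preliminary fit, a familiar device (see, for example, Reiß, 2008). Partition $U$ into equal cubes with side of order $(\log^2n/n)^{1/d}$. Fix a degree $p^*\ge2q+|k|-1$, and let $\tilde m$ be the least squares polynomial of that degree on each cube. Replace (3.1) by $\Xi(\psi)=\int_U\psi\,\tilde m$.

Let $\Omega$ be the event that, on each cube and for each such polynomial $P$,

$$\frac1{2M}\int P^2\le\frac1n\sum_iP(X_i)^2\le2M\int P^2, \tag{3.5}$$

where the integrals and the sum are over that cube. When the sample is split, we require the corresponding inequalities in each half as well. Outside $\Omega$ we set all estimates and $\tau$ to zero. Let $\delta_n$ be the largest, over the cubes, of the uniform distance from $m$ to the polynomials of degree $p^*$. The procedure does not use $\delta_n$.

**Theorem 4.** *Let $f$ be unknown, and let $\Xi$ be defined as just described.*

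1. *Theorem 1 holds with the infimum in $R_1^*$ restricted to those $H$ for which $n^\epsilon\delta_n\sqrt{n\det H}\le1$.*
2. *If $k=0$, part 1 of Theorem 3 holds with $R_\iota^*+\delta_n$ in place of $R_\iota^*$.*
3. *For every $k$, and for $A$ large enough in terms of $\epsilon$, Theorem 3 holds at those $m$ with $n^{1/2+\epsilon}\delta_n\le1$. The coverage is then at least $1-\alpha-C/n$.*

**Corollary 1.** *Let $|k|<\beta\le2q+|k|$, and suppose that $k\neq0$ or $d\le4q$. Uniformly over the members of $\mathcal F_1$ in a Hölder ball of order $\beta$ on $U$, the estimator of Theorem 1 has MSE $O(n^{-2(\beta-|k|)/(2\beta+d)})$. The same holds for unknown $f$ if $\epsilon<\beta/d-\beta/(2\beta+d)$.*

*Proof.* By Lemma 1, $W_H$ returns $D^kP(0)$ for every polynomial $P$ of degree below $2q+|k|$. Hence $|B(hH_0)|\le Ch^{\beta-|k|}$. Also, $\delta_n\le C(\log^2n/n)^{\beta/d}$. Take $h=n^{-1/(2\beta+d)}$. ∎

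At $\beta=2q+|k|$, these are the rates that correspond to the two bandwidth orders in GLY's Lemma 2. They are attained here without knowing $\beta$, and no derivative of $f$ is needed.

## 4. OPTIMAL BANDWIDTHS OF THE LOCAL LINEAR ESTIMATOR

In this section $p=1$, so $q=1$ for every component. We keep Assumption 1(a)–(b) and take $f$ to be known.

### 4.1. When the Bandwidth Is a Scalar

**Corollary 2.** *Let $H_0=I$. In the negative statements, let the errors be as in Theorem 2.*

1. *Over the functions with $\Delta m$ of one sign on $\mathcal B_n$, the oracle MSE for $m(0)$ is attainable within a constant if and only if $d\le4$.*
2. *Over those with $\Delta\partial_lm$ of one sign, the oracle MSE for $\partial_lm(0)$ is attainable within a constant for every $d$.*
3. *In either case, honest intervals of oracle length exist if and only if $d=1$.*

This follows from Theorems 1–3.

### 4.2. When Each Regressor Has Its Own Bandwidth

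For the intercept, (S2) with $\varsigma=-1$ says that $m$ is concave in each regressor separately. This is the condition of diminishing marginal returns. It is much weaker than concavity, and includes Cobb–Douglas functions with all elasticities below one even under increasing returns to scale. Ki and Guntuboyina (2025), who call it axial concavity, remark that it has received little statistical attention.

**Corollary 3.** *Let $m$ be concave in each regressor separately on $\mathcal B_n$. In every dimension, (3.4) attains the oracle MSE for $m(0)$ over diagonal bandwidths, within a constant, and gives an honest interval.*

*Suppose in addition that $|m(y+te_l)+m(y-te_l)-2m(y)|\le C|t|^{\beta_l}$ on $U$, with $0<\beta_l\le2$ for each $l$. Then the root MSE and the expected length are $O(n^{-\bar\beta/(2\bar\beta+1)})$, where $1/\bar\beta=\sum_l1/\beta_l$.*

*Proof.* Apply Theorem 3. Smoothing one coordinate at a time gives $|B(H)|\le C\sum_lh_l^{\beta_l}+C/n$ for $H=\operatorname{diag}(h_1,\dots,h_d)$. Choose $h_l^{\beta_l}=n^{-\bar\beta/(2\bar\beta+1)}$. ∎

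For the slope $\partial_lm(0)$, Theorem 3 applies when $\partial_lm$ is convex in each regressor separately, or concave in each regressor separately.

## 5. CONCLUDING REMARKS

GLY's formulas give the optimal bandwidth when smoothness is known. We have determined when a constant sign of the same formulas can replace that knowledge, for each order, component and dimension.

Our bounds hold within constant factors, which we have not tried to make small. The exact identity (3.2) uses the Gaussian kernel, and boundary points are not covered. For diagonal bandwidths with $q\ge2$, condition (S2) is stronger than requiring only the sum of the terms to have one sign. We do not know whether the weaker requirement suffices.

## 6. APPENDIX: PROOFS OF THEOREMS 1–4

### 6.1. Preliminaries

*Kernels.* In the coordinates $H^{-1}y$, we have $L_H=\Delta/2$, and $D^k/a(H)$ is a product of unit directional derivatives. Hence

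$$|W_H|+|V_H|\le Ca(H)\phi_{2H}. \tag{6.1}$$

In particular, $|T(H)|\le Ca(H)$, and both kernels have squared $L^2$ norm at most $Cn\sigma(H)^2$. On $\mathcal H_n$ their uniform norms are at most $Cn\sigma(H)$. There we also have $\sigma(H)\ge n^{-1/2}$, and the eigenvalues of $H$ are at least $1/n$.

*Noise.* Write $Z(\psi)=\Xi(\psi)-\int\psi m$. Then

$$\mathbb EZ(\psi)^2\le\frac{C\|\psi\|_2^2}n,\qquad\mathbb Ee^{tZ(\psi)}\le\exp\Big(\frac{Ct^2\|\psi\|_2^2}n\Big)\ \text{ if }|t|\,\|\psi\|_\infty\le n. \tag{6.2}$$

The first bound is immediate. For the second, apply $e^v\le1+v+v^2e^{|v|}$ to $v=t\psi(X_i)Y_i/(nf(X_i))$, for which $|v|\le M|Y_i|$. Consequently $Z(W_H)/\sigma(H)$ and $Z(V_H)/\sigma(H)$ have bounded moments of every order, uniformly on $\mathcal H_n$. The same holds for each half of the sample.

*Localization.* Let $\chi$ be a rescaled smooth cutoff, with $0\le\chi\le1$, supported in $\mathcal B_n$ and equal to one on $\mathcal B_n/2$. Under (S$\iota$), and for $H$ a positive multiple of a member of $\mathcal K_\iota$, the distribution $\varsigma L_H^qD^km$ is a nonnegative measure on $\mathcal B_n$. For (S2), expand $L_H^q$. For (S3), use

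$$L_H^q=c_q\int(v\cdot\nabla)^{2q}\phi_H(v)\,dv,\qquad c_q>0. \tag{6.3}$$

Define

$$\bar T(H)=\varsigma\langle L_H^qD^km,\chi\phi_H\rangle\ge0,\qquad\bar B(H)=\frac2{(q-1)!}\int_0^1\bar T(sH)\frac{ds}s .$$

Consider a Gaussian function whose covariance has eigenvalues in $[s^2/n^2,\ s^2/\log^2n]$, with $0<s\le1$. Its product with $1-\chi$ has derivatives of any fixed order bounded by $C(n/s)^C\exp\{-c(\log n)^{3/2}/s^2\}$. This is smaller than any power of $s/n$. Since $m$ is bounded and vanishes outside $U$, for $H\in\mathcal K_\iota$ and $s\le1$ we obtain

$$|\bar T(sH)-\varsigma T(sH)|\le Cs/n,\qquad\big|\bar B(sH)-|B(sH)|\big|\le Cs/n. \tag{6.4}$$

The second inequality uses (3.2).

The function $s\mapsto\bar B(sH)$ is nondecreasing. Since $L_{sH}^q=s^{2q}L_H^q$ and $\phi_{sH}\le s^{-d}\phi_H$, we also have

$$\bar T(sH)\le s^{2q-d}\bar T(H),\qquad\bar T(H/2)\le C\bar B(H),\qquad\bar B(H)-\bar B(H/2)\le C\bar T(H). \tag{6.5}$$

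The last two inequalities follow by integrating the first over a dyadic interval.

### 6.2. Proof of Theorem 1

**Lemma 2.** *If $k\ne0$ or $d\le4q$, then*

$$\|\mathcal Lg_i\|_2^2+\|\mathcal Lg_i\|_\infty\le\frac C{i+1},\qquad\|\mathcal Lg_i\|_1\le C2^{2qi}.$$

*Proof.* We claim that

$$\|\mathcal LG_\lambda\|_\infty\le C\lambda^{-\omega},\qquad\|\mathcal LG_\lambda\|_1\le C\lambda^\omega,$$

with $\omega=2q$ if $k=0$, and $\omega=1$ otherwise.

If $k=0$, then $\mathcal LG_\lambda=\lambda^{-2q}(\mathcal LG_1)(\cdot/\lambda)$. Its $L^1$ norm is $C\lambda^{d-2q}$, and $d-2q\le2q$.

If $k\ne0$, choose linear coordinates $w$ in which $G_1$ is the standard Gaussian function and the first axis is parallel to $e_l$. Then $G_\lambda=\exp(-w_1^2/2\lambda^2-\sum_{b>1}w_b^2/2)$, and $\mathcal L$ contains the factor $\partial/\partial w_1$. So the uniform norm is $O(1/\lambda)$ and the $L^1$ norm is $O(1)$. This proves the claim.

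For $\lambda\le\lambda'$ it follows that $|\langle\mathcal LG_\lambda,\mathcal LG_{\lambda'}\rangle|\le C(\lambda/\lambda')^\omega$. Summing these bounds over dyadic $\lambda$ and $\lambda'$ proves the lemma. ∎

Let $j<J$, and let $i$ be as in (3.3). Lemma 2 gives $\|V_{j,i}\|_2^2\le Cn\sigma_j^2/(i+1)$ and $\|V_{j,i}\|_\infty\le Cn\sigma_j/(i+1)$. Applying (6.2) with $t=\pm c(i+1)/\sigma_j$, we find

$$\mathbb P\{|Z(V_{j,i})|>y\sigma_j\}\le2\exp\{-(i+1)(cy-C)\}. \tag{6.6}$$

Hence $\zeta_j=\max_i|Z(V_{j,i})|/\sigma_j$ satisfies $\mathbb E\zeta_j^2\le C$. Put $\zeta_j=0$ for $j\ge J$.

Since $H_0^2\preceq\Sigma_\lambda\preceq\lambda^2H_0^2$, we have $G_1\le g_i\le G_1(\cdot/2^i)$. Rescale by $h_j$, multiply by $\chi$, and integrate against $\varsigma L_{H_0}^qD^km$. The localization bound gives

$$\bar T(H_j)-\frac Cn\le\Big|\int V_{j,i}m\Big|\le2^{id}\,\bar T(H_{j-i})+\frac Cn. \tag{6.7}$$

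Fix $H=hH_0\in\mathcal K_1$ and write $R=R(H)$. Let $j^*$ be the smallest $j$ with $h_j\le h/2$ and $\sigma_j\ge R$. It may exceed $J$. By minimality, $\sigma_{j^*}\le CR$. By (6.4) and (6.5),

$$\bar B(H_j)+\bar T(H_j)\le CR\qquad\text{for all }j\ge j^*. \tag{6.8}$$

*Bias.* Every level $j$ with $\hat\jmath\le j<J$ is inactive. So (6.7) gives $\bar T(H_j)\le C\sigma_j(1+\zeta_j)$ at these levels. The same bound holds for $j\ge J$, because then $a(H_j)\le C\sigma_j$. By (6.5) and (6.8),

$$|B(H_{\hat\jmath})|\le CR+C\sum_{j<j^*}\sigma_j(1+\zeta_j).$$

The $\sigma_j$ grow geometrically, so the right side has second moment at most $CR^2$.

*Noise.* Let $j^*\le j<J$ and take $i=\lfloor\gamma(j-j^*)\rfloor$. This $i$ occurs in (3.3), because $J\le\log_2n$. Also, $j-i\ge j^*$ and $2^{id}\le\sigma_j/\sigma_{j^*}$. By (6.7) and (6.8), $|\int V_{j,i}m|\le C_1\sigma_j$, where $C_1$ does not depend on $z$.

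Now apply (6.6) with $y=z-C_1$. For $z$ large enough,

$$\mathbb P(j\text{ is active})\le2\cdot2^{-8\kappa(j-j^*)}. \tag{6.9}$$

If $\hat\jmath=j\ge1$, then level $j-1$ is active. The Minkowski and Cauchy–Schwarz inequalities therefore give

$$\{\mathbb EZ(W_{\hat H})^2\}^{1/2}\le C\sum_{j\le J}\sigma_j\,\mathbb P(\hat\jmath=j)^{1/4}\le C\sum_{j\le j^*}\sigma_j+C\sum_{j>j^*}\sigma_j2^{-2\kappa(j-j^*)}\le CR .$$

Taking the infimum over $H$ completes the proof. ∎

### 6.3. Proof of Theorem 2

Let $\nu$ be a smooth probability density supported in $\{1\le|y|\le2\}$. Let $E(y)=|y|^{2q-d}$ if $d>2q$, and $E(y)=-\log|y|$ if $d=2q$. Then $E$ is a positive multiple of a fundamental solution of $(-\Delta)^q$. So $G(y)=(E*\nu)(H_0^{-1}y)$ is smooth and satisfies

$$(-L_{H_0})^qG=c\,\nu(H_0^{-1}\cdot)\ge0 .$$

*Part 1.* Since $d>4q$, the function $G$ is positive, bounded and square integrable. Put $\eta=(\log n/n)^{1/(d+2)}$ and $m_1=c_1\eta\,G(\cdot/\eta)$ on $U$. Then $m_1\in\mathcal F_1$. Let $\mathbb E_0$ and $\mathbb E_1$ refer to $m=0$ and $m=m_1$.

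Under $m=0$, the likelihood ratio has second moment

$$\{\mathbb E\,e^{m_1(X_1)^2}\}^n\le\exp(Cn\|m_1\|_2^2)\le n^{Cc_1^2}.$$

As in Brown and Low (1996), the Cauchy–Schwarz inequality gives

$$m_1(0)\le\{\mathbb E_1(\hat\theta-m_1(0))^2\}^{1/2}+n^{Cc_1^2/2}\{\mathbb E_0\hat\theta^2\}^{1/2}.$$

We have $R_1^*(0)^2\le C(\log n)^d/n$. If the risk ratio at $m=0$ exceeds $\log n$, there is nothing to prove. Otherwise, for $c_1$ small, the last term is $o(\eta)$. The MSE at $m_1$ is then at least $c\eta^2$.

It remains to bound the oracle risk at $m_1$. The location of the support of $\nu$ gives

$$\bar T(tH_0)\le C\eta\,(\eta/t)^{d-2q}e^{-\eta^2/2t^2}.$$

Take $h=\eta/\sqrt{2\log\log n}$. Then $\bar B(hH_0)\le C\eta(\log\log n)^{d/2}/\log n$, while $\sigma(hH_0)^2\le C\eta^2(\log\log n)^{d/2}/\log n$. By (6.4), $R_1^*(m_1)^2\le C\eta^2(\log\log n)^{d/2}/\log n$. This proves part 1.

*Part 2.* Fix $n$ and let $\eta\to0$. Put $F_\eta=G(\cdot/\eta)$ if $d>2q$, and $F_\eta=1+G(\cdot/\eta)/\log(1/\eta)$ if $d=2q$. These functions are uniformly bounded on $U$, and they tend to zero at every point other than the origin. For small $\eta$ they satisfy $F_\eta(0)\ge c$ and $(-L_{H_0})^qF_\eta\ge0$.

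Integrate $c_2F_\eta$ from zero, $k_l$ times in the $l$th coordinate for each $l$, and call the result $m_\eta$. For $c_2$ small, $m_\eta\in\mathcal F_1$ and $D^km_\eta(0)\ge cc_2$. Dominated convergence gives $m_\eta\to0$ almost everywhere on $U$. The law of the sample therefore converges in total variation to its law under $m=0$.

Under $m=0$, an honest interval must then contain both $0$ and $D^km_\eta(0)$ with probability at least $1-2\alpha-o(1)$. This proves part 2. ∎

### 6.4. Proof of Theorem 3

**Lemma 3.** *Under the conditions of Theorem 3, $|B(sH)|\le Cs\{|T(H)|+\sigma(H)\}$ for all $H\in\mathcal K_\iota$ and $0<s\le1$.*

*Proof.* By (6.4), it suffices to show that $\bar T(sH)\le Cs\bar T(H)$. For $\iota=1$ and $d<2q$, this follows from (6.5).

Otherwise put $F(w)=\varsigma(D^km)(Hw)$, $\nu=\Delta^qF$ and $\mu=\nu([-3,3]^d)$. For large $n$, $\chi(Hw)=1$ on this cube, so $\mu\le C\bar T(H)$. Moreover,

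$$0\le\partial_l^{2q}F\le C\nu\qquad\text{for each }l .$$

Under (S2), the left inequality is assumed, and the right one follows by expanding $\Delta^q$. Under (S3), the right one holds because the maximum of a nonnegative form of degree $2q$ on the sphere is at most a constant times its mean.

We claim that

$$\nu(\{|w|\le t\})\le C\mu\,t^{d-2q+1},\qquad0<t\le1. \tag{6.10}$$

We may assume $t\le1/2$. By mollification we may also take $F$ to be smooth on $Q=[-2,2]^d$, with $\int_Q\Delta^qF\le\mu$.

Let $\Pi_l$ be the orthogonal projection, in the variable $w_l\in[-2,2]$, onto polynomials of degree below $2q$. It is bounded on $L^1(Q)$, and Taylor's formula gives $\|F-\Pi_lF\|_{L^1(Q)}\le C\mu$. Put $P=\Pi_1\cdots\Pi_dF$ and $F_1=F-P$. Then

$$\|F_1\|_{L^1(Q)}\le C\mu,\qquad\partial_l^{2q}F_1\ge0\ \text{ for each }l .$$

Next, let $g$ be a function of one variable with $g^{(2q)}\ge0$ on $[-2,2]$. Integration by parts against a cutoff gives $\int_{-1}^1g^{(2q)}\le C\int_{-2}^2|g|$. Taylor's formula then gives

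$$\sup_{[-1,1]}(|g|+|g'|)\le C\int_{-2}^2|g| .$$

Applying this in each coordinate in turn shows that $|\nabla F_1|\le C\mu$ on $[-1,1]^d$.

For each fixed test function $\varphi$ supported in the interior of $Q$,

$$\Big|\int\varphi\,\Delta^qP\Big|=\Big|\int\varphi\,\Delta^qF-\int F_1\,\Delta^q\varphi\Big|\le C_\varphi\,\mu .$$

Since $\Delta^qP$ lies in a fixed finite-dimensional space, $|\Delta^qP|\le C\mu$ on $Q$. Now take a test function $\varphi\ge0$ that equals one on the unit ball and is supported in the ball of radius two. With $\varphi_t=\varphi(\cdot/t)$,

$$\int\varphi_t\,d\nu=\int\varphi_t\,\Delta^qP+\int\{F_1-F_1(0)\}\,\Delta^q\varphi_t\le C\mu\,(t^d+t^{d-2q+1}).$$

This proves (6.10).

Finally, $\bar T(sH)=2^{-q}s^{2q}\int\chi(Hw)\phi_{sI}(w)\,d\nu(w)$. Summing (6.10) over dyadic shells bounds the integral over $|w|\le1/2$ by $C\mu s^{1-2q}$. On $|w|>1/2$ we have $\phi_{sI}\le C\phi_I$, uniformly in $s\le1$. Hence $\bar T(sH)\le C(s+s^{2q})\bar T(H)$. ∎

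Write $r_H=|T(H)|+\sigma(H)$.

**Lemma 4.** *Under the conditions of Theorem 3, $\min_{H\in\mathcal N}r_H\le CR_\iota^*(m)$. Moreover, any $\rho$-ball of radius $t$ contains at most $Ce^{d(d+1)t}$ points of $\mathcal N$.*

*Proof.* Fix $H\in\mathcal K_\iota$. If $n\det H<4^d$, choose $H'\in\mathcal N$ within distance one of $H$. Then $r_{H'}\le Ca(H')\le C\sigma(H)$.

Otherwise $H/4\in\mathcal K_\iota$, and we choose $H'\in\mathcal N$ within distance one of $H/4$. Then

$$(H/2)^2/12\preceq H'^2\preceq(H/2)^2 ,$$

so $\phi_{H'}\le C\phi_{H/2}$ and $\sigma(H')\le C\sigma(H)$. We also have $\varsigma L_{H'}^qD^km\le C\varsigma L_{H/2}^qD^km$ on $\mathcal B_n$. This is immediate under (S1), holds term by term under (S2), and follows from (6.3) under (S3). Therefore $\bar T(H')\le C\bar T(H/2)\le C\bar B(H)$. By (6.4), $r_{H'}\le CR(H)$.

For the count, let the ball have centre $H$. The matrices $H^{-1}H'^2H^{-1}$ corresponding to its points in $\mathcal N$ have eigenvalues in $[e^{-t},e^t]$. They are therefore $ce^{-t}$-separated in operator norm. A volume comparison in dimension $d(d+1)/2$ gives the bound. ∎

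*Bias of $\tilde\theta$.* Let $Z_1$ be the noise of $\Xi_1$, and put $\zeta_H=1+|Z_1(V_H)|/\sigma(H)$. Then $r_H/\zeta_H\le\hat r_H\le\zeta_Hr_H$. Given the first half of the sample, Lemma 3 bounds the absolute bias by

$$C\sum_Hs_H^{A+1}r_H\le C\tau\Lambda,\qquad\Lambda=\sum_Hs_H^A\zeta_H\ge1 .$$

Let $\pi_H$ be the nonrandom probabilities proportional to $r_H^{-A}$. By Jensen's inequality,

$$\Lambda\le\frac{\sum_H\pi_H\zeta_H^{A+1}}{\sum_H\pi_H\zeta_H^{-A}}\le\Big(\sum_H\pi_H\zeta_H^{A+1}\Big)^2 .$$

A second application gives $\mathbb E\Lambda^4\le\max_H\mathbb E\zeta_H^{8(A+1)}\le C$. This bound does not depend on the size of $\mathcal N$.

*Variance of $\tilde\theta$.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H^{-1}H'^2H^{-1}$. By (6.1) and a Gaussian integral, for any $H$ and $H'$,

$$\frac{\langle|W_H|,|W_{H'}|\rangle}{n\,\sigma(H)\sigma(H')}\le C\prod_l\Big(\frac{\sqrt{\lambda_l}}{1+\lambda_l}\Big)^{1/2}\le Ce^{-\rho(H,H')/4}.$$

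We have $\rho(sH,H)=2\log(1/s)$ and $\sigma(s_HH)\le\tau s_H^{-\kappa-1}$. By (6.2) and the triangle inequality for $\rho$, the conditional variance is at most

$$C\tau^2\sum_{H,H'\in\mathcal N}b_Hb_{H'}\,e^{-\rho(H,H')/4},\qquad b_H=s_H^{A-\kappa-3/2}. \tag{6.11}$$

Put $p_0=4(d^2+d+1)$ and $p_1=2p_0/(2p_0-1)$. The weighted arithmetic–geometric mean inequality gives

$$b\,b'\,t\le(bb')^{p_1}+(b^{p_1}+b'^{\,p_1})\,t^{p_0}\qquad\text{for }b,b',t\ge0 .$$

The choice of $A$ ensures that $b_H^{p_1}\le s_H^A$, and these weights sum to one. By Lemma 4, $\sum_{H'}e^{-p_0\rho(H,H')/4}\le C$ for each $H$. The double sum in (6.11) is therefore bounded by a constant.

*Conclusion.* We have shown that

$$\mathbb E\{(\tilde\theta-\theta)^2\mid\text{first half}\}\le C\tau^2\Lambda^2. \tag{6.12}$$

Let $H^*$ minimize $r_H$ over $\mathcal N$. Since $\tau\le\hat r_{H^*}\le\zeta_{H^*}r_{H^*}$, Lemma 4 gives $\mathbb E\tau^4\le CR_\iota^*(m)^4$. This bounds the expected length of the interval. With (6.12) and the Cauchy–Schwarz inequality, it also bounds the MSE of $\tilde\theta$.

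By (6.12), $\mathbb E\{(\tilde\theta-\theta)^2/\tau^2\}\le C$. Markov's inequality gives the coverage statement.

Finally, $|\hat\theta_{\hat H}-\theta|\le2|\tilde\theta-\theta|+|\hat\theta_{H^*}-\theta|$. By Lemma 3 and (6.2), the last term has second moment at most $Cr_{H^*}^2$. ∎

### 6.5. Proof of Theorem 4

Each cube contains at least $c\log^2n$ observations on average. Apply Bernstein's inequality to the entries of its Gram matrix in an orthonormal polynomial basis. A union bound gives $\mathbb P(\Omega^c)\le C/n$.

For every $H\in\mathcal H_n$ we have $|\theta|\le|B(H)|+Ca(H)\le C\sqrt n\,R(H)$. So $\Omega^c$ contributes at most $CR(H)^2$ to each MSE. From now on we condition on a design in $\Omega$.

The conditional mean of $\tilde m$ is $m+e$, where $|e|\le C\delta_n$. Indeed, on each cube least squares reproduces polynomials and contracts the empirical norm. By (3.5), the root mean square of a polynomial over the observations in a cube is comparable to its uniform norm there.

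The centred part of $\Xi(\psi)$ is $n^{-1}\sum_iP_\psi(X_i)u_i$. Here $P_\psi$ is the piecewise polynomial that satisfies $n^{-1}\sum_iP_\psi(X_i)P(X_i)=\int_U\psi P$ for every piecewise polynomial $P$. Taking $P=P_\psi$ and using (3.5) gives $n^{-1}\sum_iP_\psi(X_i)^2\le2M\|\psi\|_2^2$. Hence (6.2) holds for the centred part. The only new term in $\Xi(\psi)$ is $\int\psi e$, which is at most $C\delta_n\|\psi\|_1$ in absolute value.

*Part 1.* Let $H=hH_0$ satisfy the stated restriction. By Lemma 2, and since $2^{2qi}\le n^{\epsilon/2}$, the new terms in $\Xi(V_{j,i})$ and $\Xi(W_{H_j})$ are at most

$$Cn^{\epsilon/2}\delta_nh_j^{-|k|}\le Cn^{-\epsilon/2}\max\{\sigma_j,\sigma(H)\}.$$

Summed over the at most $\log_2n$ levels below $\min(j^*,J)$, they add at most $CR$ to the bias bound in Section 6.2. For $j\ge j^*$ they only enlarge $C_1$, so (6.9) remains valid. In the final estimate they add at most $C\max\{\sigma_{\hat\jmath},R\}$, which has second moment at most $CR^2$ by (6.9).

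*Parts 2 and 3.* In Section 6.4, redefine $r_H$ as $\sigma(H)$ plus the absolute conditional mean of $\Xi_1(V_H)$. This changes $r_H$ by at most $C\delta_na(H)$. The bounds on $\Lambda$ and on the variance are unchanged. The conditional bias of $\tilde\theta$ acquires the extra term

$$C\delta_n\sum_{H\in\mathcal N}s_H^{A-|k|}a(H). \tag{6.13}$$

If $k=0$, this equals $C\delta_n$. Also, $r_{H^*}\le C(R_\iota^*+\delta_n)$, and the bias of $\hat\theta_{H^*}$ is at most $C(r_{H^*}+\delta_n)$. Part 2 follows.

In general, $a(H)\le\sqrt n\,\sigma(H)\le\sqrt n\,\tau/s_H$. By Hölder's inequality, (6.13) is at most

$$C\sqrt n\,\delta_n\,\tau\,|\mathcal N|^{(|k|+1)/A}.$$

The set $\mathcal H_n$ has $\rho$-diameter at most $2\log n$. So Lemma 4 gives $|\mathcal N|\le Cn^{2d(d+1)}$. For $A$ large enough and $n^{1/2+\epsilon}\delta_n\le1$, the term (6.13) is therefore at most $C\tau$. The same condition gives $\delta_na(H)\le\sigma(H)$ on $\mathcal H_n$. Thus (6.12) and the bounds on $r_{H^*}$ and $\hat\theta_{H^*}$ remain valid, which proves part 3. ∎
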